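\documentclass{article}
\usepackage[english]{babel}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Large Numbers in Place of Patience: a Markov Folk Theorem\\
for Environmental Assets under Periodic Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

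\begin{abstract}
We study the $N$-location game of environmental assets with global awareness introduced by Augeraud, Ghilli, Gozzi and Leocata, in the case where stocks are measured, and depletion rates revised, every $\Delta>0$ units of time. As in the original model, utility is logarithmic and rates have no upper bound. Locations may all differ, provided that their parameters are bounded, their global awareness is bounded away from zero and their idiosyncratic volatilities are positive.

The open-loop equilibrium and the Mean Field Game equilibrium are unique and inefficient. We prove that Markov equilibria obey instead a folk theorem in which a large population does the work of patience. For any discount rate, any level of noise and any $\Delta$, every profile of constant rates in a fixed compact subset of $(0,\infty)$ is reproduced, for large $N$ and up to an error $O(N^{-1/2})$, by an exact stationary Markov perfect equilibrium. In particular such equilibria come within $O(1/N)$ of the planner's welfare, with no tax and no memory, and they need not converge to the Mean Field Game. Convergence to an arbitrary target persists when $\Delta\to0$, as long as $N\Delta/\ln N\to\infty$.

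Two converse results hold for fixed $\Delta$ and idiosyncratic volatilities bounded away from zero. Without taxes, every Markov perfect equilibrium loses at least $c/N^2$ per capita, so the large population is needed. Under a fixed ceiling on the rates, the folk theorem fails.
\end{abstract}

\tableofcontents

\section{Introduction}

Global environmental goods are in the hands of many local authorities. Each of them has little influence on the whole, and its conduct is hidden by natural shocks. It is commonly held that cooperation must then fail, and that it fails more surely the more authorities there are. This view supports both the use of Mean Field Games (MFGs) to predict the decentralized outcome and the call for a central tax to correct it.

Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL} give this view a precise form. In their model $N$ heterogeneous locations deplete stochastic stocks and care about a global index of all the stocks. They compute a closed-loop equilibrium with constant rates, on which global awareness has an effect of order $1/N$, and they find the Pigouvian tax that turns it into the social optimum. They leave uniqueness open, and they single out their equilibrium because it converges to the unique MFG equilibrium. One would like to know what the \emph{other} closed-loop equilibria can do when $N$ is large. Must they follow the MFG too, or can awareness alone lead the locations to the optimum?

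We answer this question when stocks are measured at dates $0,\Delta,2\Delta,\dots$ and each rate is held fixed between two measurements, as happens with periodic stock assessments and annual quotas. Such sampled-data games \cite{SimaanCruz} lie between the open-loop and the closed-loop games compared in \cite{AGGL}. Dynamics and payoffs are unchanged.

\medskip

Most of the literature suggests that the MFG should prevail. For finite-horizon games with nondegenerate noise, convergence of closed-loop equilibria was proved through the master equation in \cite{CDLL}, and for compact action sets in \cite{Lacker,LackerLeFlem}. See \cite{CD} for a general account and \cite{HSY} for discrete time and short horizons. In repeated games, the anti-folk theorems of \cite{Green,FLP,ANS} show, for bounded payoffs, that noise makes most members of a large population nearly myopic. Sugaya and Wolitzky \cite{SW} quantify the patience that a large group needs in order to cooperate.

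The known positive results rest on patience, on memory or on deviations being visible. Folk theorems for stochastic games \cite{Dutta,FY,HSTV} let the discount factor tend to one and use history-dependent strategies. Cardaliaguet and Rainer \cite{CR} obtain many mean field limits with an ergodic criterion and memory; see also \cite{TZ}. The non-convergent Markov equilibrium of \cite{DGG} is a trigger strategy in a game whose state reveals a single defection. In resource economics, the families of Markov equilibria in \cite{TM,DL,DR} belong to deterministic models.

\medskip

Our main result, Theorem \ref{thm:folk}, needs none of these three ingredients. Fix the discount rate, a bound on the parameters, a positive lower bound on global awareness and a compact range for the target rates, and let the idiosyncratic volatilities be positive. If $N/\ln N$ is large compared with $1+1/\Delta$, every target profile of constant rates is tracked by an exact stationary Markov perfect equilibrium, with an error of order $\sqrt{(1+1/\Delta)/N}$ in every location. The feedbacks depend on the current stocks only through one number, which compares the stocks in two halves of the world.

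Three consequences follow. First, for fixed $\Delta$ and idiosyncratic volatilities bounded away from zero, the best Markov equilibria of the untaxed game lose between $c/N^2$ and $C/N$ per capita relative to the planner (Theorem \ref{thm:gap}). Second, no bounded linear tax removes the inefficient equilibria (Corollary \ref{cor:tax}). Third, with identical locations every constant rate is a mean field limit of Markov equilibria, although the MFG has one equilibrium (Corollary \ref{cor:mfg}). We know of no earlier folk theorem in stationary Markov strategies that holds at fixed discounting and fixed noise and is driven by the number of players.

The two halves keep their stocks at parity. A large departure from parity sets off a wave of depletion in one half, which is rare enough to cost almost nothing and severe enough to supply the right marginal incentive. Rare and severe penalties go back to Mirrlees \cite{Mirrlees} and, for teams, to Holmstr\"om \cite{Holmstrom}, where a principal commits to them. Punishments triggered by noisy signals are due to Green and Porter \cite{GP}, and short self-enforcing punishments to Abreu \cite{Abreu}. The benefit of delayed information was shown in \cite{AMP}, and the coordinating role of an exogenous catastrophe in \cite{Barrett}. Our task is to do without a principal and without memory. The stocks record only cumulated depletion and cumulated noise, so they do not reveal what happened in the last period. Restoring parity at each date makes the current imbalance a fresh signal. This correction is shared among $N$ players, which is why a large population helps.

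The restrictions matter. We use $\Delta>0$ and rates that are constant between measurements, so we do not settle uniqueness under continuous monitoring. We also use the fact that, as in \cite{AGGL}, rates are unbounded. Proposition \ref{prop:ceiling} shows that this cannot be avoided.

\medskip

\noindent Section \ref{sec:model} sets out the model and Section \ref{sec:closed} constructs the equilibria. Section \ref{sec:planner} compares them with the planner, Section \ref{sec:tax} treats taxes and ceilings, and Section \ref{sec:mfg} treats the mean field limit. Section \ref{sec:conclusion} lists open problems. The proofs are collected in the Appendix.

\section{The model: a game among locations with periodic monitoring}\label{sec:model}

There are $N\ge3$ locations. The stock $Q_i$ of location $i$ starts from a given $Q_i(0)>0$ and is depleted at a rate $\alpha_i>0$:
\[
dQ_i(t)=Q_i(t)\big[(\gamma_i-\alpha_i(t))\,dt+\mu_i\,dW^i(t)+\nu_i\,dB(t)\big].
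\]
Here $B,W^1,\dots,W^N$ are independent Brownian motions. With $\widetilde Q=(\prod_jQ_j)^{1/N}$, player $i$ maximizes
\[
J_i=\E\int_0^\infty e^{-\rho t}\Big[\ln\big(\alpha_i(t)\,Q_i(t)^{1+\theta_i}\,\widetilde Q(t)^{\eta_i}\big)-\tau_i\alpha_i(t)\Big]dt .
\]
The weights $\theta_i$ and $\eta_i$ measure local and global awareness. The tax $\tau_i$ may be taken to be zero until Section \ref{sec:tax}. So far this is the game of \cite{AGGL}. We now fix $\Delta>0$, set $t_n=n\Delta$ and $\delta=e^{-\rho\Delta}$, and require that
\[
\alpha_i(t)=\alpha_i^n\qquad\text{for }t\in[t_n,t_{n+1}).
\]
The next assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\rho>0$ and, for some $L\ge1$ and all $i$,
\[
0\le\theta_i,\tau_i,\nu_i\le L,\qquad |\gamma_i|\le L,\qquad 0<\mu_i\le L,\qquad 1/L\le\eta_i\le L .
\]
\end{assumption}

A constant is called \emph{structural} if it depends only on $\rho$ and $L$. Unless otherwise stated, $c$ and $C$ are positive structural constants that may change from line to line.

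\subsection{Notions of equilibrium and a reduction lemma}

\begin{definition}
A \emph{closed-loop strategy} gives each $\alpha_i^n\in(0,\infty)$ as a Borel function of the observed vectors $Q(t_0),\dots,Q(t_n)$. A profile of such strategies is a \emph{closed-loop equilibrium} if all payoffs are finite and no player gains by switching to another closed-loop strategy.

A \emph{Markov perfect equilibrium} (MPE) is a profile of Borel feedbacks $\alpha_i^n=G_i(n,Q(t_n))$ that is a closed-loop equilibrium from every date and every vector of stocks. It is \emph{stationary} if the $G_i$ do not depend on $n$.
\end{definition}

As in \cite{AGGL}, and as is usual in differential games, ``Markov'' refers to the physical state $Q$. Deviations may use the whole history. Let $f(u)=u-1-\ln u\ge0$ and
\[
g_i=\gamma_i-\frac{\mu_i^2+\nu_i^2}2,\qquad \lambda_i=\frac{1+\theta_i}\rho+\tau_i,\qquad b_i=\frac{\eta_i}{N\rho},\qquad a_i=\lambda_i+b_i .
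\]
The \emph{loss} of player $i$ in one period is
\[
\ell_i(\alpha)=f(a_i\alpha_i)+b_i\sum_{j\ne i}\alpha_j=\lambda_i\alpha_i+b_i\sum_j\alpha_j-1-\ln(a_i\alpha_i)\ \ge0 .
\]
We shall use the elementary inequalities
\begin{equation}\label{eq:f}
u\le2f(u)+2,\qquad |u-1|\le\sqrt{2f(u)}+2f(u),\qquad \ell_i(\alpha)\ge\frac{b_i}2\sum_j\alpha_j-1,
\end{equation}
and the identity
\begin{equation}\label{eq:breg}
\ell_i(\alpha)-\ell_i(\bar\alpha)=f(\alpha_i/\bar\alpha_i)+(a_i-1/\bar\alpha_i)(\alpha_i-\bar\alpha_i)+b_i\sum_{j\ne i}(\alpha_j-\bar\alpha_j).
\end{equation}

\begin{lemma}\label{lem:reduction}
For every profile, $J_i$ is well defined in $[-\infty,\infty)$ and
\[
J_i=J_i^0-\frac{1-\delta}\rho\,\E\sum_{n\ge0}\delta^n\ell_i(\alpha^n),
\]
where $J_i^0$ is finite and does not depend on the strategies.
\end{lemma}

In the open-loop game the rates are functions of the past noise, and do not react to a deviation. By the lemma, its only equilibrium with finite payoffs is $\alpha_i\equiv1/a_i$. Without taxes this is the rate $\rho/(1+\theta_i+\eta_i/N)$ of the closed-loop equilibrium of \cite{AGGL}.\footnote{The open-loop rate reported in \cite{AGGL} lacks the term $\eta_i/N$, because the player's own stock is left out of the global index in that computation. The difference vanishes as $N\to\infty$.} This constant profile is also a stationary MPE.

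\section{A family of closed-loop equilibria}\label{sec:closed}

Fix a target $\bar\alpha\in[1/L,L]^N$ and put
\[
\eps=\sqrt{\frac{1+1/\Delta}N},\qquad z_i=\frac{1/\bar\alpha_i-a_i}{\lambda_i}.
\]
Thus $\lambda_iz_i$ is the extra marginal cost that would make player $i$ choose $\bar\alpha_i$. In this section we assume
\begin{equation}\label{eq:large}
\eps^2\ln N\le\eps_0^2
\end{equation}
for a small structural constant $\eps_0\le1$. This implies $\eps\le\eps_0$ and $N\ge\eps_0^{-2}$.

\subsection{The parity index}

\begin{lemma}\label{lem:split}
There are signs $\omega_i\in\{\pm1\}$ such that both sets $I_\pm=\{i:\omega_i=\pm1\}$ have at least $N/3$ elements, and $|\sum_i\omega_iv_i|\le C\sqrt N$ for each of the vectors $v=g,\nu,\bar\alpha,z$.
\end{lemma}

Fix such signs and define
\[
\sigma^2=\frac1\Delta\Big[\sum_i\mu_i^2+\Big(\sum_i\omega_i\nu_i\Big)^2\Big],\qquad
x(Q)=-\frac1{\sigma\Delta}\sum_i\omega_i\ln\frac{Q_i}{Q_i(0)} .
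\]
Note that $0<\sigma\le CN\eps$. The \emph{parity index} $x_n=x(Q(t_n))$ starts at $0$ and satisfies
\begin{equation}\label{eq:index}
x_{n+1}=S(x_n,\alpha^n)+\xi_{n+1},\qquad S(x,\alpha)=x+\frac1\sigma\sum_j\omega_j(\alpha_j-g_j),
\end{equation}
where the $\xi_n$ are independent standard normal variables. We write $\xi$ for one such variable and $\phi$ for its density.

\begin{lemma}\label{lem:verif}
Let $\alpha:\R\to(0,\infty)^N$ and $Y:\R\to[0,\infty)^N$ be Borel maps, with $Y$ of at most linear growth. Put $\psi_i(s)=\delta\,\E Y_i(s+\xi)$ and $s(x)=S(x,\alpha(x))$. Suppose that, for all $i$ and $x$,
\begin{itemize}
\item[(i)] $Y_i(x)=\ell_i(\alpha(x))+\psi_i(s(x))$;
\item[(ii)] $\alpha_i(x)$ minimizes $u\mapsto f(a_iu)+\psi_i\big(s(x)+\omega_i(u-\alpha_i(x))/\sigma\big)$ over $u>0$.
\end{itemize}
Then $Q\mapsto\alpha(x(Q))$ is a stationary MPE, and under it $\E\sum_n\delta^n\ell_i(\alpha^n)=Y_i(x)$ when the index starts at $x$.
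\end{lemma}

\subsection{Anchors and punishments}

In equilibrium the players will always steer $S(x,\alpha)$ very close to a point of the set of \emph{anchors}
\[
\cH=\{0\}\cup\{\pm R^k,\ \pm2R^k:\ k\ge1\}.
\]
The anchor $0$ is parity. A move to a distant positive anchor requires a huge depletion by $I_+$, and a move to a negative one a huge depletion by $I_-$.

The parameters are chosen in the following order: structural constants $M$, $T$ and $\eps_0$; then a constant $A$, which may depend on all the data; then $R$. \emph{The symbols $O(\cdot)$ and $o(\cdot)$ in this section and in its proofs refer to $R\to\infty$, with everything else fixed, including $N$.} They are uniform in the anchor, in the player, in the arguments of the functions and over the class $\cK$ defined below.

For $h\in\cH$ let
\[
D_h=R\max\{1,|h|\},\qquad K_h=\sqrt{2\ln D_h},\qquad r_h=\max\{\sqrt R,\ |h|/5\}.
\]
Then $K_h\to\infty$, $K_h=o(r_h)$ and $r_h=o(D_h)$. We partition $\R$ into the cells
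\[
Z_0=\big[-\tfrac R{10},\tfrac R{10}\big],\quad Z_{R^k}=\big(\tfrac1{10}R^k,\tfrac32R^k\big],\quad Z_{2R^k}=\big(\tfrac32R^k,\tfrac1{10}R^{k+1}\big],\quad Z_{-h}=-Z_h .
\]
For large $R$,
\begin{equation}\label{eq:cells}
[h-r_h-5,\ h+r_h+5]\subset Z_h\subset[-D_h/10,\ D_h/10].
\end{equation}
For a fixed $m>0$ let $y_h(m)>0$ solve $\delta D_h\phi(y)=m$, so that $y_h(m)=K_h+O(1/K_h)$. Put
\[
\kappa=MN,\qquad m_i'=1+z_i^+,\qquad m_i''=1+z_i^-,\qquad \kappa'_\pm=\sum_{i\in I_\pm}m_i',\qquad \kappa''_\pm=\sum_{i\in I_\pm}m_i''.
\]
The \emph{destination} $H(x)\in\cH$ of a state $x$ is defined as follows. If $x\in Z_h$ and $h\ne0$, then
\[
H(x)=\begin{cases}h&\text{if }|x-h|\le y_h(\kappa),\\ \pm D_h&\text{if }\pm(x-h)>y_h(\kappa).\end{cases}
\]
If $x\in Z_0$ and $\pm x\ge0$, then
\[
H(x)=\begin{cases}0&\text{if }|x|\le y_0(\kappa'_\pm+\kappa''_\mp/2),\\
\pm R&\text{if }y_0(\kappa'_\pm+\kappa''_\mp/2)<|x|\le y_0(\kappa''_\mp/2),\\
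\mp2R&\text{if }|x|>y_0(\kappa''_\mp/2).\end{cases}
\]

For $h\ne0$, a move to $h$ is carried out by $I(h)=I_{\operatorname{sign}h}$ according to \emph{shares} $\pi^h$. These form a probability vector on $I(h)$, and we set $\pi_i^h=0$ for $i\notin I(h)$. The first four vectors are prescribed:
\begin{equation}\label{eq:shares1}
\pi_i^{\pm R}=m_i'/\kappa'_\pm,\qquad \pi_i^{\pm2R}=m_i''/\kappa''_\pm\qquad(i\in I_\pm).
\end{equation}
The others are unknown. With $\beta_\pm=\sum_{j\in I_\pm}b_j/\lambda_j\in[c,C]$, and $\pi_i^*=b_i/(\lambda_i\beta_\pm)$ for $i\in I_\pm$, we require
\begin{equation}\label{eq:shares2}
\tfrac12\pi_i^*\le\pi_i^h\le2\pi_i^*\qquad(|h|\ge R^2,\ i\in I(h)).
\end{equation}
All nonzero shares thus lie in $[c/N,C/N]$.

\subsection{The continuation losses}

The unknown $V_i^h(x)$ is the loss of player $i$ when the state is $x$ and the players steer to $h$. Fix a structural constant $\Lambda\ge1+\max_ia_i$.

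\begin{definition}
The class $\cK$ consists of the pairs $(V,\pi)$ where $\pi$ is a family of shares satisfying \eqref{eq:shares1}--\eqref{eq:shares2}, and the functions $V_i^h:\R\to[0,\infty)$ satisfy:
\begin{itemize}
\item[(K1)] $V_i^h$ is $\sigma\Lambda$-Lipschitz, $V_i^h(h)\le A$, and $V_i^h(x)\ge\frac12\sigma b_i|x-h|-A$;
\item[(K2)] $\big|V_i^h(0)-\sigma|h|(b_i+\lambda_i\pi_i^h)\big|\le\sqrt{|h|}$ for $h\ne0$;
\item[(K3)] $|\E(V_i^0)'(\xi)|\le\sigma\eps$.
\end{itemize}
\end{definition}

To each $(V,\pi)\in\cK$ we associate $Y_i(x)=V_i^{H(x)}(x)$ and $\psi_i(s)=\delta\,\E Y_i(s+\xi)$, together with
\[
w_i^h(t)=a_i+\frac{\omega_i}\sigma\,\psi_i'\Big(h+\frac t{K_h}\Big),\qquad
p_i^h=\frac{\omega_i\delta}\sigma\,\E(V_i^h)'(h+\xi).
\]
The function $w_i^h$ is the marginal cost of depletion near $h$. Clearly $|p_i^h|\le\Lambda$ and $|p_i^0|\le\eps$. The next lemma says that each anchor lies in a narrow convex well of $\psi_i$, surrounded by a high plateau.

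\begin{lemma}\label{lem:shape}
Fix $M,T,A\ge1$. For large $R$ and $(V,\pi)\in\cK$, the function $Y$ has at most linear growth and the following hold.
\begin{itemize}
\item[(a)] If $|s-h|\le T/K_h$, then
\[
\psi_i(s)\le\delta(A+\sigma\Lambda)+o(1),\qquad \E\big[(1+Y_i(s+\xi))\one_{\{H(s+\xi)\ne h\}}\big]=o(1).
\]
\item[(b)] In $C^1([-T,T])$,
\[
w_i^h(t)=a_i+p_i^h+P_i^he^{\omega_it}-\bar P_i^he^{-\omega_it}+o(1),
\]
where, for $i\in I_\pm$ and $h\ne0$,
\begin{align*}
P_i^h&=\kappa\big(b_i+\lambda_i\pi_i^{\pm D_h}\big),& \bar P_i^h&=\kappa b_i,\\
P_i^0&=b_i(\kappa'_\pm+\kappa''_\mp)+\lambda_im_i',& \bar P_i^0&=b_i(\kappa'_\mp+\kappa''_\pm)+\lambda_im_i''.
\end{align*}
\item[(c)] The function $\psi_i$ is convex on $\{|s-h|\le K_h-3\}$, and $\psi_i(s)\ge c\,\sigma b_iD_h$ when $K_h-3\le|s-h|\le r_h$.
\end{itemize}
\end{lemma}

Heterogeneity causes one difficulty. A player accepts a huge rate only if her marginal cost is almost zero. Hence, in a move to $h$, the marginal costs of all members of $I(h)$ must almost vanish at the same point. We achieve this by adjusting the shares $\pi^{Rh}$ of the \emph{next} punishment.

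\begin{proposition}\label{prop:fixed}
For suitable $M,T,\eps_0,A$ and all large $R$, there are $(V,\pi)\in\cK$ and $C^1$ maps $\alpha^h:\R\to[c,\infty)^N$, $h\in\cH$, with the following properties, where $s^h(x)=S(x,\alpha^h(x))$.
\begin{itemize}
\item[(i)] We have $|s^h-h|\le T/K_h$ and
\[
V_i^h=\ell_i(\alpha^h)+\psi_i(s^h),\qquad 1/\alpha_i^h=a_i+\omega_i\psi_i'(s^h)/\sigma .
\]
\item[(ii)] We have $\sum_j|(\alpha_j^h)'|\le\sigma$ and $\sum_j\alpha_j^h(h)\le CN$. If $h\ne0$, then $\alpha_i^h(0)=\sigma|h|\pi_i^h+O(1)$.
\item[(iii)] If $h=0$, then $|1/\alpha_i^h(x)-1/\bar\alpha_i|\le C\eps(1+|x|)$ for all $x$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:eq}
For large $R$, the feedback $\alpha(x)=\alpha^{H(x)}(x)$ and the function $Y$ satisfy the hypotheses of Lemma \ref{lem:verif}.
\end{proposition}

The point here is that a single player controls only a small part of a move to a distant anchor. By refusing her share she can bring the index onto the plateau, but never across it.

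\subsection{The folk theorem}

\begin{thm}\label{thm:folk}
Under Assumption \ref{ass}, there are constants $\eps_0,C>0$, depending only on $\rho$ and $L$, with the following property. Let $\Delta>0$ and $N\ge3$ be such that $\eps^2=(1+1/\Delta)/N$ satisfies $\eps^2\ln N\le\eps_0^2$. Then, for every vector of initial stocks and every $\bar\alpha\in[1/L,L]^N$, there is a stationary Markov perfect equilibrium such that, from those initial stocks,
\begin{equation}\label{eq:main}
(1-\delta)\sum_{n\ge0}\delta^n\,\E f\big(\alpha_i^n/\bar\alpha_i\big)\le C\eps^2\qquad\text{for every }i .
\end{equation}
Moreover, if $\bar J_i$ and $\bar Q_i$ are the payoff and the stock under the constant profile $\bar\alpha$, with the same noise, then
\begin{equation}\label{eq:main2}
|J_i-\bar J_i|+\E\sup_{t\ge0}e^{-\rho t}\big|\ln Q_i(t)-\ln\bar Q_i(t)\big|\le C\eps\qquad\text{for every }i .
\end{equation}
The feedbacks depend only on the parity index and grow at most linearly in it.
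\end{thm}

The target is subject to no individual rationality constraint, and the players may be arbitrarily impatient. Global awareness, on the other hand, is essential. If all the $\eta_i$ were zero, then $\ell_i=f(a_i\alpha_i)$ and the constant profile would be the only equilibrium outcome. Awareness changes the constant equilibrium by $O(1/N)$, but it also lets the locations harm one another, and this changes the set of equilibria completely.

The punishments are extreme. Their expected cost per period is of order $\sigma/\sqrt{\ln R}$, so $R$ has to be enormous. The theorem shows what the equilibrium concept permits in this model. It is not a proposal for a treaty.

\section{Comparison with the social planner}\label{sec:planner}

Let $\tau_i=0$ for all $i$ and $\bar\eta=\frac1N\sum_i\eta_i$. The planner maximizes $\frac1N\sum_iJ_i$. Since
\begin{equation}\label{eq:sp}
\sum_i\ell_i(\alpha)=\sum_if\big(\alpha_i/\alpha_i^{SP}\big)+\text{const},\qquad \alpha_i^{SP}=\frac\rho{1+\theta_i+\bar\eta},
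\end{equation}
her optimum is the constant profile $\alpha^{SP}$ found in \cite{AGGL}, whatever $\Delta$ is. Call her value $J_{SP}$ and set
\[
\operatorname{Gap}_N=\inf\Big\{J_{SP}-\frac1N\sum_iJ_i\ :\ \text{Markov perfect equilibria}\Big\}.
\]

\begin{thm}\label{thm:gap}
Suppose that there are no taxes.
\begin{itemize}
\item[(i)] Under \eqref{eq:large}, with $\eps_0$ structural and small enough, some stationary MPE satisfies
\[
J_{SP}-\frac1N\sum_iJ_i\le\frac{C(1+1/\Delta)}N .
\]
\item[(ii)] If $\mu_i\ge1/L$ for all $i$, then $\operatorname{Gap}_N\ge c_\Delta/N^2$ for every $N$, where $c_\Delta>0$ depends only on $\rho$, $L$ and $\Delta$. Time-dependent feedbacks are included.
\end{itemize}
\end{thm}

With identical locations the constant equilibrium loses $\rho^{-1}f\big(\frac{1+\theta+\eta}{1+\theta+\eta/N}\big)$ per capita, which increases with $N$ to a positive limit \cite{AGGL}. The best Markov equilibria behave differently. No fixed population can approach the optimum, and every population is outperformed by all sufficiently larger ones.

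For the target $\alpha^{SP}$, the extra marginal cost created by the punishments is, to leading order,
\[
\lambda_iz_i=\frac{\bar\eta-\eta_i/N}\rho .
\]
This is exactly the Pigouvian tax of \cite{AGGL}. Here the locations generate it themselves, and almost nothing is paid on average.

\section{Taxes and ceilings on depletion}\label{sec:tax}

A tax is not needed to make the optimum an approximate equilibrium outcome. Nor is it enough to guarantee that outcome, because Theorem \ref{thm:folk} allows arbitrary bounded taxes. The following is a restatement of that theorem.

\begin{corollary}\label{cor:tax}
Fix $\rho$, $L$ and $\Delta$. For all large $N$, every tax schedule $\tau\in[0,L]^N$ and every $\bar\alpha\in[1/L,L]^N$, the taxed game has a stationary MPE that satisfies \eqref{eq:main}. After enlarging $L$, this covers the Pigouvian schedule together with any fixed rate of overexploitation.
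\end{corollary}

A ceiling has a quite different effect. The next statement follows from the classical argument that few players can be pivotal \cite{Green,FLP,ANS}. We include it to mark the limit of Theorem \ref{thm:folk}.

\begin{proposition}\label{prop:ceiling}
Let $\mu_i\ge1/L$ for all $i$, and restrict the rates to $(0,\alpha_{\max}]$, where $\alpha_{\max}\ge\rho$. Then every closed-loop equilibrium satisfies
\[
\frac1N\sum_i\sum_{n\ge0}\delta^n\,\E f(a_i\alpha_i^n)\le C'N^{-c'},
\]
where $c',C'>0$ depend only on $\rho$, $L$, $\Delta$ and $\alpha_{\max}$.
\end{proposition}

The two instruments are therefore complements. The Pigouvian tax makes $1/a_i$ equal to $\alpha_i^{SP}$. A ceiling, even one far above these rates, then drives every equilibrium to the optimum on average as $N\to\infty$. A ceiling without the tax removes the good equilibria along with the bad ones.

\section{Equilibria for large $N$: the Mean Field Game does not select}\label{sec:mfg}

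Take identical locations with a common initial stock $Q_0$, no common noise and no taxes. In the MFG the representative player treats the global index as given, and the index enters her payoff additively. The only equilibrium is then $\alpha^*=\rho/(1+\theta)$, both in continuous time \cite{AGGL} and for every $\Delta$. The coupling satisfies the Lasry--Lions monotonicity condition \cite{LL,AGGL}, and the open-loop equilibria converge to $\alpha^*$.

\begin{corollary}\label{cor:mfg}
In this setting let $\rho,\eta,\mu>0$, and let $\Delta_N>0$ satisfy $(1+1/\Delta_N)\ln N/N\to0$. For every $\bar\alpha>0$ there are stationary MPE of the $N$-player games with period $\Delta_N$, for all large $N$, such that for each $t$
\[
\frac1N\sum_i\delta_{Q_i(t)}\ \longrightarrow\ \operatorname{Law}\Big(Q_0\,e^{(\gamma-\bar\alpha-\mu^2/2)t+\mu W(t)}\Big)\qquad\text{weakly, in probability}.
\]
All the payoffs converge to the payoff of the constant profile $\bar\alpha$. For $\bar\alpha=\rho/(1+\theta+\eta)$ the limit is the planner's solution.
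\end{corollary}

Uniqueness for the MFG thus places no restriction on the constant rates that Markov equilibria can sustain in the limit. The gap between open-loop and closed-loop play survives even when the monitoring period tends to zero.

\section{Conclusion}\label{sec:conclusion}

With periodic monitoring and unbounded rates, a large population of globally aware locations can sustain approximately any profile of constant rates, including the social optimum, in stationary Markov strategies. The predictions of the MFG, and the guarantee offered by a Pigouvian tax, are recovered under a ceiling on depletion.

Several questions remain. The exact order of $\operatorname{Gap}_N$, between $N^{-2}$ and $N^{-1}$, is unknown. So is the slowest growth of a ceiling $\alpha_{\max}(N)$ that is compatible with a Markov folk theorem. Finally, our construction relies on no player seeing the shocks of a period before choosing her rate for it. It says nothing about Markov equilibria under continuous monitoring.

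\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{lem:reduction}}

Let $d_n(t)=\min\{\Delta,(t-t_n)^+\}$. By It\^o's formula,
\[
\ln Q_j(t)=\ln Q_j(0)+g_jt+\mu_jW^j(t)+\nu_jB(t)-\sum_n\alpha_j^nd_n(t).
\]
The part of the utility flow that does not involve the rates is integrable. The part that involves $\alpha^n$ is
\[
(\ln\alpha_i^n-\tau_i\alpha_i^n)\one_{[t_n,t_{n+1})}(t)-d_n(t)\Big[(1+\theta_i)\alpha_i^n+\frac{\eta_i}N\sum_j\alpha_j^n\Big].
\]
It is at most $|\ln(t-t_n)|\one_{[t_n,t_{n+1})}(t)$, so Tonelli's theorem allows us to integrate term by term. Since $\int_0^\infty e^{-\rho t}d_n(t)\,dt=\delta^n(1-\delta)/\rho^2$, the discounted integral of this part is $-\delta^n\frac{1-\delta}\rho\,(\ell_i(\alpha^n)+1+\ln a_i)$. \qed

\subsection*{Proof of Lemma \ref{lem:split}}

Add $v=(1,\dots,1)$ to the list. For independent uniform signs, the sum of the five squares $(\sum_i\omega_iv_i)^2$ has mean at most $CN$. Choose signs for which it is at most $CN$. Then $\big||I_+|-|I_-|\big|\le C\sqrt N\le N/3$ if $\eps_0$ is small. \qed

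\subsection*{Proof of Lemma \ref{lem:verif}}

Iterating (i) and using $Y_i\ge0$ shows that the loss of $i$ under the profile is at most $Y_i(x_0)$, hence finite. Now let $i$ use any strategy while the others follow the feedback. By (i) and (ii),
\[
Y_i(x_0)\le\E\sum_{n<k}\delta^n\ell_i(\alpha^n)+\delta^k\,\E Y_i(x_k)\qquad\text{for all }k .
\]
If her total loss is infinite, the strategy is not profitable. Otherwise \eqref{eq:f} and $b_i>0$ give $\sum_n\delta^n\E\sum_j\alpha_j^n<\infty$. By \eqref{eq:index} we then have $\sum_k\delta^k\E|x_k|<\infty$, and so $\delta^k\E Y_i(x_k)\to0$. Her loss is therefore at least $Y_i(x_0)$. The argument applies from every initial state. \qed

\subsection*{Proof of Lemma \ref{lem:shape}}

Write $D=D_h$ and $K=K_h$. By construction $|H(x)|\le2R(1+10|x|)$. Hence (K1) gives $Y_i(x)=O(R)(1+|x|)$, and so
\begin{equation}\label{eq:Y1}
Y_i(h+y)=O(D)(1+|y|)\qquad(y\in\R).
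\end{equation}
If $x\in Z_h$ and $H(x)\ne h$, then $|x-H(x)|\ge\frac9{10}D$ by \eqref{eq:cells}, and (K1) gives
\begin{equation}\label{eq:Y2}
Y_i(x)\ge\sigma b_iD/3 .
\end{equation}
Put $U(y)=Y_i(h+y)-V_i^h(h+y)$, so that
\begin{equation}\label{eq:dec}
\psi_i(h+v)=\delta\,\E V_i^h(h+v+\xi)+\delta\int U(y)\phi(y-v)\,dy .
\end{equation}
The first term has second derivative bounded by $\sigma\Lambda$ in absolute value. For $|v|\le T/K$ it is at most $\delta(A+\sigma\Lambda)$, and its derivative is $\omega_i\sigma p_i^h+o(1)$.

Within $[-2K,2K]$, the function $U$ vanishes on a central interval whose endpoints are $\pm K+O(1/K)$. The rest of $[-2K,2K]$ consists of at most four \emph{exit intervals}, on each of which $H(h+y)$ equals a constant $h'\ne h$. As $|h|+2K=o(D)$, conditions (K1) and (K2) give, on such an interval,
\begin{equation}\label{eq:Y3}
U(y)=\sigma|h'|\big(b_i+\lambda_i\pi_i^{h'}\big)+o(D).
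\end{equation}

\emph{(a) and (b).} Let $v=t/K$ with $|t|\le T$. By \eqref{eq:Y1} and $D=e^{K^2/2}$, the region $|y|>2K$ contributes $O(DK^2\phi(2K-1))=o(1)$ to the integral in \eqref{eq:dec} and to its first two derivatives. Each exit interval has mass $O(1/(KD))$ under $\phi(y-v)\,dy$, and $U$ and $Y_i$ are $O(D)$ on it. These estimates give both claims in (a).

Let $(y_1,y_2]$ be an exit interval on the right. Then
\begin{align*}
\partial_v\int_{y_1}^{y_2}\phi(y-v)\,dy&=\phi(y_1-v)-\phi(y_2-v),\\
\partial_v^2\int_{y_1}^{y_2}\phi(y-v)\,dy&=(y_1-v)\phi(y_1-v)-(y_2-v)\phi(y_2-v).
\end{align*}
For an endpoint $y=K+O(1/K)$ we have $\phi(y)=O(1/D)$ and $\phi(y-v)=\phi(y)e^t(1+o(1))$. The endpoint $2K$ is negligible. Both differentiated kernels are positive on the interval, so the error in \eqref{eq:Y3} is negligible too. The interval therefore contributes
\[
m\big(b_i+\lambda_i\pi_i^{h'}\big)e^t+o(1),\qquad m=\delta|h'|\big(\phi(y_1)-\phi(y_2)\big),
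\]
to each of $\psi_i'/\sigma$ and $\psi_i''/(\sigma K)$. For an exit interval on the left, $e^t$ is replaced by $-e^{-t}$ in the first derivative and by $e^{-t}$ in the second.

By the choice of the thresholds, and up to $o(1)$, the weight $m$ equals $\kappa$ if $h\ne0$. If $h=0$, it equals $\kappa'_\pm$ for $h'=\pm R$ and $\kappa''_\pm$ for $h'=\pm2R$. Summing over the exit intervals and using \eqref{eq:shares1} gives (b).

\emph{(c).} Let $0\le v\le K-3$; negative $v$ are treated in the same way. Wherever $U(y)\ne0$ we have $|y-v|\ge2$, and so $\phi''(y-v)>0$. By \eqref{eq:Y2}, $U\ge\sigma b_iD/4$ on the exit intervals. For $|y|>2K$ we have $U(y)\ge-A-\sigma\Lambda|y|$ and $|y-v|\ge|y|/2$, so this region contributes at least $-o(1)$ to $\psi_i''$.

Let $y_1$ be the right endpoint of the central interval. Since $\phi''$ decreases on $[2,\infty)$,
\[
\int_{y_1}^{y_1+1}\phi''(y-v)\,dy\ge\int_{y_1}^{y_1+1}\phi''(y)\,dy\ge\tfrac12y_1\phi(y_1).
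\]
Moreover $\delta D\phi(y_1)\ge1$. Hence $\psi_i''(h+v)\ge\sigma b_iy_1/8-\sigma\Lambda-o(1)$, which is positive for large $R$.

Finally let $K-3\le v\le r_h$. On the event $\{4\le\xi\le5\}$, the point $h+v+\xi$ lies in $Z_h$ and its destination is not $h$. The lower bound follows from \eqref{eq:Y2}. \qed

\subsection*{Proof of Proposition \ref{prop:fixed}}

We define a map $(V,\pi)\mapsto(\tilde V,\tilde\pi)$ on $\cK$ and find a fixed point.

\medskip\noindent\emph{Step 1: the new shares.} Keep $\tilde\pi^h=\pi^h$ for $|h|\in\{R,2R\}$. We construct $\tilde\pi^{Rh}$ from $\tilde\pi^h$ recursively. Take $h>0$; for $h<0$, exchange $I_+$ with $I_-$ and $t$ with $-t$. For $i\in I_+$ let
\[
\chi_i(t)=\pi_i^{Rh}-\frac1{\lambda_i\kappa e^t}\Big(w_i^h(t)-\frac1{\sigma|h|\tilde\pi_i^h}\Big).
\]
By Lemma \ref{lem:shape}(b) the old share cancels to leading order:
\[
\chi_i(t)=\beta_+(e^{-2t}-1)\,\pi_i^*-\frac{a_i+p_i^h}{\lambda_iMNe^t}+o(1).
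\]
The interval on which $\frac34\le\beta_+(e^{-2t}-1)\le\frac54$ lies in $[-T_0,0]$, where $T_0$ is structural and does not depend on $M$. We shall take $T>T_0$. If $M$ is a large structural constant and $R$ is large, the last two terms together are at most $\pi_i^*/5$ in absolute value on this interval. Hence the interval contains a point $t_h$ with $\sum_{i\in I_+}\chi_i(t_h)=1$, and at this point $\frac12\pi_i^*\le\chi_i(t_h)\le2\pi_i^*$.

The point $t_h$ is unique. Indeed the equation is equivalent to
\[
\sum_{i\in I_+}\frac1{\lambda_i}\Big(w_i^h(t)-\frac1{\sigma|h|\tilde\pi_i^h}\Big)=0,
\]
whose left side is strictly increasing. Set $\tilde\pi_i^{Rh}=\chi_i(t_h)$ for $i\in I_+$, and define the corrected marginal costs
\begin{equation}\label{eq:what}
\hat w_i^h(t)=w_i^h(t)-\lambda_i\kappa e^{t_h}\big(\pi_i^{Rh}-\tilde\pi_i^{Rh}\big),\qquad i=1,\dots,N .
\end{equation}
For $j\in I_-$ there is no correction, and $t_h\le0$ gives $w_j^h(t_h)\ge cM-\Lambda-o(1)$. Enlarging $M$, which is now fixed, we obtain
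\begin{equation}\label{eq:ref}
\hat w_i^h(t_h)=\frac1{\sigma|h|\tilde\pi_i^h}\quad(i\in I(h)),\qquad \hat w_j^h(t_h)\ge1\quad(j\notin I(h)).
\end{equation}

For $h=0$ put $\hat w_i^h=w_i^h$ and $t_h=0$. We have $P_i^0-\bar P_i^0=\lambda_iz_i+\omega_ib_i\sum_j\omega_jz_j$. By Lemma \ref{lem:split} and $|p_i^0|\le\eps$,
\begin{equation}\label{eq:ref0}
|\hat w_i^0(0)-1/\bar\alpha_i|\le C\eps\le\frac1{2L}.
\end{equation}

\medskip\noindent\emph{Step 2: the rates.} In all cases $0<\hat w_i^h(t_h)\le C$. Since $P_i^h,\bar P_i^h\in[c,C]$, we also have $\omega_i(\hat w_i^h)'\ge c$ on $[-T,T]$. These two constants do not depend on $T$. We can thus fix a structural $T$ such that $\hat w_i^h(-\omega_iT)<0$ for all $i$. With this choice,
\begin{equation}\label{eq:wb}
|\hat w_i^h|\le C,\qquad c\le\omega_i(\hat w_i^h)'\le C\qquad\text{on }[-T,T].
\end{equation}
The set of $t\in[-T,T]$ where all the $\hat w_i^h$ are positive is an open interval containing $t_h$. At its left end some of the functions indexed by $I_+$ vanish, and none of the others do. At its right end the same is true with $I_-$. On this interval let
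\[
X_h(t)=h+\frac t{K_h}-\frac1\sigma\sum_j\omega_j\Big(\frac1{\hat w_j^h(t)}-g_j\Big),\qquad
X_h'=\frac1{K_h}+\frac1\sigma\sum_j\frac{|(\hat w_j^h)'|}{(\hat w_j^h)^2}\ge\frac{cN}\sigma .
\]
Then $X_h$ is an increasing diffeomorphism onto $\R$. Define
\[
\alpha_i^h(x)=\frac1{\hat w_i^h(X_h^{-1}(x))},\qquad s^h(x)=h+\frac{X_h^{-1}(x)}{K_h},\qquad
\tilde V_i^h=\ell_i(\alpha^h)+\psi_i(s^h).
\]
The definition of $X_h$ says that $s^h(x)=S(x,\alpha^h(x))$. From \eqref{eq:wb} and the formula for $X_h'$,
\begin{equation}\label{eq:der}
\alpha_i^h\ge c,\qquad \sum_j|(\alpha_j^h)'|\le\sigma,\qquad |(1/\alpha_i^h)'|\le\frac{C\sigma}N,\qquad (s^h)'=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: properties (ii) and (iii), with $\tilde\pi$ in place of $\pi$.} Let $h\ne0$. By \eqref{eq:ref}, at the state $X_h(t_h)$ the rates are $\sigma|h|\tilde\pi_i^h$ on $I(h)$ and at most $1$ elsewhere. Hence $X_h(t_h)=O(1)$, and \eqref{eq:der} gives $\alpha_i^h(0)=\sigma|h|\tilde\pi_i^h+O(1)$.

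For each $h$ there is a point $t'$ at which all the $\hat w_i^h$ are at least $c$. For $h=0$ take $t'=0$. For $h\ne0$ take $t'=t_h+c_1\operatorname{sign}h$ with a small structural $c_1$, and use \eqref{eq:ref} and \eqref{eq:wb}. At the state $X_h(t')$ all rates are at most $C$, and $\sigma|X_h(t')-h|\le\sigma+CN\le CN$. By \eqref{eq:der}, $\sum_j\alpha_j^h(h)\le CN$.

Let $h=0$. By \eqref{eq:ref0} and Lemma \ref{lem:split}, $\sigma|X_0(0)|\le C\sqrt N+CN\eps\le CN\eps$. Using \eqref{eq:der} and $\sigma\le CN\eps$, we get
\[
\Big|\frac1{\alpha_i^h(x)}-\frac1{\bar\alpha_i}\Big|\le C\eps+\frac{C\sigma}N|x-X_0(0)|\le C\eps(1+|x|).
\]

\medskip\noindent\emph{Step 4: $(\tilde V,\tilde\pi)\in\cK$.} Since $\psi_i'(s^h)=O(1)$,
\begin{equation}\label{eq:Vprime}
(\tilde V_i^h)'=\Big(a_i-\frac1{\alpha_i^h}\Big)(\alpha_i^h)'+b_i\sum_{j\ne i}(\alpha_j^h)'+o(1).
\end{equation}
By \eqref{eq:der}, the second term is at most $C\sigma/N$ in absolute value. The first is at most $a_i\sigma$ where $\alpha_i^h\ge1/a_i$. Where $\alpha_i^h\le\max\{1/a_i,2L\}$, the identity $|(\alpha_i^h)'|=(\alpha_i^h)^2|(1/\alpha_i^h)'|$ shows that it is at most $C\sigma/N$. So $\tilde V_i^h$ is $\sigma\Lambda$-Lipschitz if $\eps_0$ is small.

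Next, Step 3 and Lemma \ref{lem:shape}(a) give $\tilde V_i^h(h)\le CN+\delta(A+\sigma\Lambda)+1$. Also $\sum_j\alpha_j^h(x)\ge\sigma|x-h|-CN$, because $|S(x,\alpha^h(x))-h|\le1$. By \eqref{eq:f}, $\tilde V_i^h(x)\ge\frac12\sigma b_i|x-h|-C$. Thus (K1) holds if we fix $A=C_2N/(1-\delta)$ with a large structural $C_2$.

For $h\ne0$, Step 3 and the second expression for $\ell_i$ give
\[
\tilde V_i^h(0)=\sigma|h|(b_i+\lambda_i\tilde\pi_i^h)+O(\ln|h|),
\]
which implies (K2).

For $h=0$ and $|x|\le c/\eps$, property (iii) gives $\alpha_i^h(x)\le2L$, and then $|(\tilde V_i^0)'(x)|\le C\sigma/N$ by \eqref{eq:Vprime}. The event $\{|\xi|>c/\eps\}$ has probability at most $C\eps^2$. Hence $|\E(\tilde V_i^0)'(\xi)|\le C\sigma\eps^2\le\sigma\eps$ if $\eps_0$ is small. This is (K3).

\medskip\noindent\emph{Step 5: the fixed point.} Give $\cK$ the product topology, with locally uniform convergence for each $V_i^h$. It is a convex subset of a Fr\'echet space. It is compact by the Arzel\`a--Ascoli theorem; condition (K3) is closed because $\E(V_i^0)'(\xi)=\E[\xi V_i^0(\xi)]$. It is not empty: take any admissible shares and $V_i^h(x)=\sigma(b_i+\lambda_i\pi_i^h)|x-h|$, with $\pi^0=0$.

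The map is continuous. Along a convergent sequence in $\cK$, the functions $Y_i$ converge pointwise under a common linear bound, so the $\psi_i$ converge in $C^2$ on compact sets. The points $t_h$ and $X_h^{-1}(x)$ are roots of strictly monotone equations. By induction on $|h|$, they converge, and so do the new shares. Hence the $\tilde V_i^h$ converge pointwise, and therefore locally uniformly by (K1).

By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. At a fixed point $\tilde\pi=\pi$, so the corrections in \eqref{eq:what} vanish and $\hat w_i^h=w_i^h$. This gives (i). Properties (ii) and (iii) follow from \eqref{eq:der} and Step 3. \qed

\subsection*{Proof of Proposition \ref{prop:eq}}

Only hypothesis (ii) of Lemma \ref{lem:verif} remains to be checked. Fix $x$ and $i$, and write $h=H(x)$, $s=s^h(x)$ and $\alpha_i=\alpha_i^h(x)$. We first claim that
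\begin{equation}\label{eq:reach}
\alpha_i\le\sigma(r_h-1).
\end{equation}
If $x\in Z_h$, then $|x-h|\le K_h+1$, and Proposition \ref{prop:fixed}(ii) gives $\alpha_i=O(K_h)=o(r_h)$. If $x\notin Z_h$, then $h\ne0$ and $|x|\le|h|/10$ by \eqref{eq:cells}. In this case, for small $\eps_0$,
\[
\alpha_i/\sigma\le|h|\pi_i^h+|x|+O(1)\le|h|\Big(\frac CN+\frac1{10}\Big)+O(1)\le\frac{|h|}6 .
\]
This proves \eqref{eq:reach}.

Take $u>0$ and put $s'=s+\omega_i(u-\alpha_i)/\sigma$. Suppose first that $|s'-h|\le r_h$. Then
\[
\psi_i(s')\ge\psi_i(s)+\psi_i'(s)(s'-s).
\]
Indeed, for $|s'-h|\le K_h-3$ this follows from the convexity in Lemma \ref{lem:shape}(c). Otherwise the left side is at least $c\sigma b_iD_h$, while the right side is $O(r_h)=o(D_h)$. By the convexity of $f$ and Proposition \ref{prop:fixed}(i),
\[
f(a_iu)-f(a_i\alpha_i)\ge(a_i-1/\alpha_i)(u-\alpha_i)=-\psi_i'(s)(s'-s).
\]
Adding the two inequalities shows that $u$ is no better than $\alpha_i$.

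Suppose now that $|s'-h|>r_h$. Then $v=u-\alpha_i$ satisfies $|v|>\sigma(r_h-1)$. Since $u>0$, \eqref{eq:reach} forces $v>0$. Therefore
\[
f(a_iu)-f(a_i\alpha_i)=a_iv-\ln(1+v/\alpha_i)\ge a_iv-\ln(1+Cv),
\]
which tends to infinity with $R$, uniformly. On the other hand $\psi_i(s)-\psi_i(s')\le\psi_i(s)=O(1)$. So $u$ is again no better than $\alpha_i$. \qed

\subsection*{Proof of Theorem \ref{thm:folk}}

Proposition \ref{prop:eq} and Lemma \ref{lem:verif} give a stationary MPE. Its feedback grows at most linearly, since $a_i\alpha_i(x)\le2Y_i(x)+2$. Let $n_*$ be the first date $n$ with $H(x_n)\ne0$. As $x_0=0$, we have $n_*\ge1$.

\emph{Before $n_*$.} If $H(x)=0$, then parts (iii) and (ii) of Proposition \ref{prop:fixed}, together with $\alpha_i\ge c$, give
\[
f\big(\alpha_i(x)/\bar\alpha_i\big)\le C\eps^2(1+|x|)^2+CN(1+|x|)\one_{\{|x|>c/\eps\}} .
\]
For $1\le n<n_*$ we have $|x_n|\le1+|\xi_n|$. Hence, for every $n\ge0$,
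\[
\E\big[f(\alpha_i^n/\bar\alpha_i)\one_{\{n<n_*\}}\big]\le C\eps^2+CNe^{-c/\eps^2}\le C\eps^2 .
\]
The last step uses \eqref{eq:large}, which gives $Ne^{-c/\eps^2}\le N^{1-c/\eps_0^2}\le1/N\le\eps^2$ for small $\eps_0$.

\emph{From $n_*$ on.} By \eqref{eq:f}, $f(\alpha_i/\bar\alpha_i)\le C(1+\ell_i(\alpha))$. By the Markov property and Lemma \ref{lem:verif},
\[
(1-\delta)\,\E\sum_{n\ge n_*}\delta^nf(\alpha_i^n/\bar\alpha_i)\le C\sum_{n\ge1}\delta^n\,\E\big[(1+Y_i(x_n))\one_{\{n_*=n\}}\big].
\]
On $\{n_*\ge n\}$ we have $x_n=s+\xi_n$, where $|s|\le T/K_0$ and $s$ is known at date $n-1$. By Lemma \ref{lem:shape}(a) the right side is $o(1)$. Choosing $R$ so large that it is at most $\eps^2$ proves \eqref{eq:main}.

By \eqref{eq:f}, \eqref{eq:main} and Jensen's inequality, $\E\int_0^\infty e^{-\rho t}|\alpha_j(t)-\bar\alpha_j|\,dt\le C\eps$ for every $j$. Together with \eqref{eq:breg} and Lemma \ref{lem:reduction}, this bounds $|J_i-\bar J_i|$. Finally,
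\[
e^{-\rho t}|\ln Q_i(t)-\ln\bar Q_i(t)|\le\int_0^te^{-\rho r}|\alpha_i(r)-\bar\alpha_i|\,dr,
\]
which completes the proof of \eqref{eq:main2}. \qed

\subsection*{Proof of Theorem \ref{thm:gap}}

Put $l(\alpha)=\sum_jf(\alpha_j/\alpha_j^{SP})$ and $\mathcal L=\E\sum_n\delta^nl(\alpha^n)$. By \eqref{eq:sp}, the per capita loss of a profile is $\frac{1-\delta}{\rho N}\mathcal L$. Part (i) is then Theorem \ref{thm:folk} with $\bar\alpha=\alpha^{SP}$, after enlarging $L$ by a structural amount.

We prove (ii). From now on constants may also depend on $\Delta$. Suppose that an MPE has $\mathcal L\le\iota/N$, where $\iota$ is a small constant. We derive a contradiction.

The covariance $\Sigma=\Delta(\operatorname{diag}(\mu_i^2)+\nu\nu^\top)$ of one period's shocks satisfies $\Sigma\ge cI$. Use the state $y=\Sigma^{-1/2}\ln Q$, translated so that at date $1$ it is a standard Gaussian vector. Let $\alpha(y)$ be the rates at date $1$. The state at date $2$ is $m(y)+\xi$, where $\xi$ is now a standard Gaussian vector in $\R^N$ and
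\[
m(y)=y+\Gamma(g-\alpha(y)),\qquad \Gamma=\Delta\Sigma^{-1/2},\qquad \|\Gamma\|\le C .
\]
Let $F\ge0$ be the conditional expectation of $\sum_{n\ge2}\delta^{n-2}l(\alpha^n)$, as a function of the state at date $2$. It does not depend on $y$, because the profile is Markov. Put $\bar F(y)=\E_\xi F(m(y)+\xi)$. Then
\[
\E\, l(\alpha(y))+\E\bar F(y)\le C\mathcal L .
\]

Since $1/\alpha_1^{SP}-a_1=\sum_{j\ne1}b_j\ge c$, there is $c_1>0$ such that $a_1-1/u\le-c$ whenever $|u-\alpha_1^{SP}|\le2c_1$. Call $y$ \emph{good} if
\[
|\Gamma(\alpha(y)-\alpha^{SP})|\le N^{-1/2}\qquad\text{and}\qquad|\alpha_1(y)-\alpha_1^{SP}|\le c_1 .
\]
By \eqref{eq:f}, $y$ is good whenever $l(\alpha(y))\le c/N$. So $y$ is good with probability at least $1-C\iota$.

\medskip\noindent\emph{Step 1: incentives require losses in the tails.} We claim that, for every good $y$,
\begin{equation}\label{eq:tail}
\E_\xi\Big[F(m(y)+\xi)\,e^{|\xi|/\sqrt N}\Big]\ge\frac c{\sqrt N}.
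\end{equation}
Let player $1$ raise her rate at date $1$ by $v=c_2/\sqrt N$ and then conform, where $c_2\le c_1$ and $c_2\|\Gamma\|\le1$. She saves at least $cv$ in that period. The mean of the next state moves by a vector $d$ with $|d|\le\|\Gamma\|v\le N^{-1/2}$.

Let $U$ be her continuation loss at date $2$ minus $\ell_1(\alpha^{SP})/(1-\delta)$, and let $\mathcal E=e^{\langle d,\xi\rangle-|d|^2/2}$. The equilibrium condition implies
\[
\E_\xi\big[\,|U(m(y)+\xi)|\,|\mathcal E-1|\,\big]\ge cv .
\]
By \eqref{eq:f} and \eqref{eq:breg}, for each $q>0$ there is $C_q$ such that $|U|\le q+C_qF$. Moreover $\E|\mathcal E-1|\le|d|\le Cv$ and $|\mathcal E-1|\le e^{|\xi|/\sqrt N}$. Taking $q$ small proves \eqref{eq:tail}.

\medskip\noindent\emph{Step 2: nearby states are exposed to those tails.} Let $\zeta$ be an independent standard Gaussian vector and
\[
y'=\sqrt{1-1/N}\;y+\zeta/\sqrt N .
\]
Then $y'$ has the same law as $y$. If $\iota$ is small, Markov's inequality lets us fix a good $y$ such that
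\[
|y|\le2\sqrt N,\qquad \Prob_\zeta(y'\text{ is not good})\le C\iota,\qquad \E_\zeta\bar F(y')\le C\mathcal L .
\]
When $y'$ is good, the vector $d'=m(y')-m(y)$ satisfies $|d'-\zeta/\sqrt N|\le4/\sqrt N$. Fix $\xi\ne0$. If $C_3$ is a large constant and $\iota$ is small, the event
\[
\big\{\langle\zeta,\xi\rangle\ge5|\xi|,\quad|\zeta|\le C_3\sqrt N,\quad y'\text{ is good}\big\}
\]
has probability at least $\frac12\int_5^\infty\phi$. On it, $\langle d',\xi\rangle-|d'|^2/2\ge|\xi|/\sqrt N-C$. By a Gaussian change of measure, Tonelli's theorem and \eqref{eq:tail},
\[
C\mathcal L\ge\E_\zeta\bar F(y')=\E_\xi\Big[F(m(y)+\xi)\,\E_\zeta e^{\langle d',\xi\rangle-|d'|^2/2}\Big]\ge\frac c{\sqrt N}.
\]
This contradicts $\mathcal L\le\iota/N$ when $\iota$ is small. Hence $\mathcal L>\iota/N$ in every MPE, which is (ii). \qed

\subsection*{Proof of Proposition \ref{prop:ceiling}}

Here constants may also depend on $\Delta$ and $\alpha_{\max}$. Let $\xi_i^{k}=(W^i(t_{k+1})-W^i(t_k))/\sqrt\Delta$. Along the equilibrium, put
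\[
d_i^k=\frac{\sqrt\Delta\,(\alpha_i^k-1/a_i)}{\mu_i},\qquad
\mathcal E_i^n=\prod_{k<n}e^{d_i^k\xi_i^k-(d_i^k)^2/2},\qquad A^n=\frac1N\sum_j\alpha_j^n .
\]
Weighting by $\mathcal E_i^n$ gives the law of the observations up to $t_n$ when player $i$ deviates to the constant rate $1/a_i\le\rho$. This deviation is not profitable, so
\[
\sum_n\delta^n\,\E f(a_i\alpha_i^n)\le b_i\sum_n\delta^n\,\E\Big[(\mathcal E_i^n-1)\sum_{j\ne i}\alpha_j^n\Big]
\le C\sum_n\delta^n\big|\E[(\mathcal E_i^n-1)A^n]\big|+\frac CN .
\]
The variables $\mathcal E_i^n-1$, $i=1,\dots,N$, are orthogonal in $L^2$, because the idiosyncratic shocks are independent. Their norms are at most $e^{Cn}$, because the $d_i^k$ are bounded. By Bessel's inequality, the average over $i$ of the right side is at most
\[
C\sum_n\delta^n\min\{1,e^{Cn}N^{-1/2}\}+C/N\le C'N^{-c'} .\tag*{\qed}
\]

\subsection*{Proof of Corollary \ref{cor:mfg}}

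Choose $L$ so that Assumption \ref{ass} holds and $\bar\alpha\in[1/L,L]$. For large $N$, Theorem \ref{thm:folk} applies, with $\eps\to0$. The stocks $\bar Q_i(t)$ are independent and have the stated law. The claims follow from \eqref{eq:main2} and the law of large numbers. \qed

\end{document}
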